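# A sharp step-size law for customized proximal point algorithms with repeated primal steps

Claude

*Autonomous unpublished manuscript*

**Abstract** The customized proximal point algorithms of Ma and Ni for linearly constrained convex optimization contain a real scalar $t$, and they converge under a step-size condition that does not involve $t$. Their primal update is one proximal gradient step on an augmented Lagrangian. We determine how much of this freedom remains when a fixed number $N\ge2$ of warm-started ISTA or FISTA steps is taken instead. Up to constants depending on $N$, the largest normalized step size that guarantees convergence on all convex problems with a saddle point is $(1+|t|)^{-4/3}$. For quadratic objectives without set constraints it is $(1+|t|)^{-1}$, and for $N=1$ it is known to be $4/3$. The obstruction is a periodic orbit in four variables, which we construct for every $N\ge2$ and all sufficiently large $|t|$. The matching convergence proof compares each inner loop with a moving average of past and future iterates.

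**Keywords** Convex optimization · Proximal point algorithm · Augmented Lagrangian method · Inner iterations · Counterexample

**Mathematics Subject Classification** 65K10 · 90C25 · 90C30

## 1 Introduction

We study the convex program

$$\min\{\theta(x)\mid Ax=b,\ x\in\mathcal X\},\tag{1.1}$$

where $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, and the sum of $\theta$ and the indicator function $\iota_{\mathcal X}$ is closed, proper and convex. We assume throughout that the Lagrangian of (1.1) has a saddle point.

The subproblems of the augmented Lagrangian method (ALM) for (1.1) usually require an inner solver. To avoid one, Ma and Ni (2016) proposed the customized proximal point algorithm (PPA)

$$x^{k+1}=\operatorname*{argmin}_{x\in\mathcal X}\Big\{\theta(x)+\frac r2\Big\|x-x^k-\frac1rA^T\Big(\lambda^k-\frac{1-t}s(Ax^k-b)\Big)\Big\|^2\Big\},\tag{1.2a}$$

$$\lambda^{k+1}=\lambda^k-\frac1s\big((1+t)Ax^{k+1}-tAx^k-b\big),\tag{1.2b}$$

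with $r,s>0$. They proved convergence for every real $t$ when the normalized step size

$$\rho:=\frac{\|A^TA\|}{rs}$$

is less than one. Their experiments compare (1.2) with an ALM whose subproblems receive at most ten steps of ISTA or FISTA (Beck and Teboulle 2009).

The two approaches fit into one family. The update (1.2a) is a single proximal gradient step of length $1/r$ on

$$\theta(x)-(\lambda^k)^T(Ax-b)+\frac{1-t}{2s}\|Ax-b\|^2,\qquad x\in\mathcal X.\tag{1.3}$$

We take $N$ steps of ISTA or FISTA on (1.3) and then apply (1.2b). The case $N=1$ is the customized PPA, and the case $t=0$ is the ALM with a fixed number of inner steps. Does the result of Ma and Ni extend to this family?

The gradient of the smooth part of (1.3) has Lipschitz constant $|1-t|\,\|A^TA\|/s$. One therefore expects that it suffices to keep $(1+|t|)\rho$ small. We show that this is correct for quadratic objectives and false in general. The largest values of $\rho$ that guarantee convergence are as follows, with implied constants depending on $N$.

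| Inner steps | Problems | Threshold for $\rho$ |
|---|---|---|
| $N=1$ | all | $4/3$ (known) |
| $N\ge2$ | quadratic $\theta$, $\mathcal X=\mathbb R^n$ | $\Theta\big((1+\lvert t\rvert)^{-1}\big)$ |
| $N\ge2$ | all | $\Theta\big((1+\lvert t\rvert)^{-4/3}\big)$ |

Thus, already with two inner steps, no fixed fraction of the usual Lipschitz step is safe for all $t$. Spectral analysis of quadratic problems cannot detect this.

For $N=1$, the bound $4/3$ and its sharpness are due to He et al. (2020); see also He et al. (2022) and Li and Yan (2022). Banert et al. (2023) found the sharp bound for the Chambolle–Pock method with extrapolation parameter above $1/2$. In these works the extremal examples are bilinear.

For inner loops, the standard theory controls the error of each subproblem (Rockafellar 1976; Eckstein and Yu 2025). Chen and Loris (2019) proved convergence with a fixed number of warm-started inner steps for a different nested scheme, which averages its inner iterates. The work closest to ours is that of Liu et al. (2021), who truncate a subproblem of a preconditioned primal-dual method. Their convergence theorem needs strong convexity and a sufficiently accurate inner loop (see Sect. 3.2). We know of no earlier result on how the threshold depends on $t$ when $N\ge2$.

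Two of our tools have precedents. Cycles of a method that is stable on quadratics were found for the heavy-ball method by Lessard et al. (2016), and Goujaud et al. (2023) constructed such cycles from rotations. Testing subgradient inequalities against past and future iterates is the idea behind the multipliers of Zames and Falb (1968).

Section 2 collects preliminaries, and Sect. 3 states the algorithm and the main theorem. Sections 4 and 5 treat convergence and its rate. The counterexamples are in Sect. 6, and Sect. 7 concludes.

## 2 Preliminaries

### 2.1 Characterization of saddle points

A pair $(x^*,\lambda^*)$ is a saddle point if and only if

$$A^T\lambda^*\in\partial(\theta+\iota_{\mathcal X})(x^*),\qquad Ax^*=b.\tag{2.1}$$

We use Opial's lemma in the following form (Bauschke and Combettes 2011). Suppose that, in a fixed norm, the distance from a sequence to each saddle point converges, and that every cluster point is a saddle point. Then the sequence converges to a saddle point.

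### 2.2 The inner schemes

For a sequence $f_0,f_1,\dots,f_N$, put

$$\hat f_1=f_0,\qquad \hat f_j=f_{j-1}+\beta_j(f_{j-1}-f_{j-2})\quad(j\ge2).$$

For ISTA, $\beta_j=0$. For FISTA, $\beta_j=(\tau_{j-1}-1)/\tau_j$, where $\tau_0=0$ and $\tau_j\ge1$ solves $\tau_j^2-\tau_j=\tau_{j-1}^2$. In both cases $\beta_2=0$ and $\beta_j\ge0$. From now on, $C$ and $\delta$ denote positive constants that depend only on $N$ and the inner scheme. They may change from line to line.

Given vectors $x_0,\dots,x_N$, write

$$p_j=x_j-\hat x_j,\qquad \|p\|^2=\sum_{j=1}^N\|p_j\|^2,\qquad D=x_N-x_0 .$$

Every difference $x_i-x_j$ is a linear combination of $p_1,\dots,p_N$ with scalar coefficients. In particular,

$$D=\sum_jc_jp_j,\qquad\text{where } c_N=1,\quad c_j=1+\beta_{j+1}c_{j+1}.\tag{2.2}$$

We set $a=\sum_jc_j\ge N$.

**Lemma 2.1** *For either scheme there are linear combinations $\ell_j(p)$ of $p_1,\dots,p_N$, with scalar coefficients depending only on $N$, such that*

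$$\sum_j\ell_j(p)=0,\qquad 2\sum_j\langle p_j,\ell_j(p)\rangle\ge\|p\|^2-\|D\|^2.\tag{2.3}$$

*Moreover, if $f$ is convex, $g_j\in\partial f(x_j)$ and $v_j\in\operatorname{dom}f$, then*

$$\sum_jc_j\big(f(x_N)-f(v_j)\big)\le\sum_j\big\langle g_j,\ \ell_j(p)+c_j(x_N-v_j)\big\rangle.\tag{2.4}$$

*Proof* We shall add up the inequalities

$$f(x_j)-f(v)\le\langle g_j,x_j-v\rangle.\tag{2.5}$$

For ISTA we have $c_j=1$. Take $\ell_j=(j-1)p_j-\sum_{i>j}p_i$. These vectors sum to zero, and

$$2\sum_j\langle p_j,\ell_j\rangle=\sum_j(2j-1)\|p_j\|^2-\|D\|^2 .$$

To get (2.4), sum (2.5) over $j$ with weight $j-1$ for $v=x_{j-1}$ and weight $1$ for $v=v_j$.

For FISTA, put $z_0=x_0$ and $z_j=x_{j-1}+\tau_j(x_j-x_{j-1})$. Then

$$z_j-z_{j-1}=\tau_jp_j,\qquad \tau_jz_j=\tau_j^2x_j-\tau_{j-1}^2x_{j-1}.$$

Hence $\sum_j\tau_j=\tau_N^2$ and $\sum_j\tau_jz_j=\tau_N^2x_N$. Summation by parts gives $\sum_j(1-\tau_{j-1}^2/\tau_N^2)(z_j-z_{j-1})=D$, so $c_j=\tau_j(1-\tau_{j-1}^2/\tau_N^2)\le\tau_j$.

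Take $\ell_j=\tau_j(z_j-x_N)$. These vectors sum to zero, and

$$2\sum_j\langle p_j,\ell_j\rangle=2\sum_j\langle z_j-z_{j-1},z_j-x_N\rangle=\sum_j\tau_j^2\|p_j\|^2+\|z_N-x_N\|^2-\|D\|^2.$$

To get (2.4), sum (2.5) over $j$ with weights $\tau_{j-1}^2$, $\tau_j-c_j$ and $c_j$ for $v=x_{j-1}$, $x_N$ and $v_j$, respectively. □

## 3 Algorithm

### 3.1 Customized PPA with repeated primal steps

**Algorithm 1: The customized PPA with $N$ primal steps**

**Input:** $t\in\mathbb R$, $r,s>0$, $N\ge1$, and an inner scheme (ISTA or FISTA).

**Initialization:** $(x^0,\lambda^0)\in\mathcal X\times\mathbb R^m$.

**Iteration Step:** Set $x_0=x^k$. For $j=1,\dots,N$, compute

$$x_j=\operatorname*{argmin}_{x\in\mathcal X}\Big\{\theta(x)+\frac r2\Big\|x-\hat x_j-\frac1rA^T\Big(\lambda^k-\frac{1-t}s(A\hat x_j-b)\Big)\Big\|^2\Big\}.$$

Set $x^{k+1}=x_N$ and compute $\lambda^{k+1}$ by (1.2b).

### 3.2 Connections with existing methods

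Introduce the shifted multiplier $\mu^k=\lambda^k+\frac ts(Ax^k-b)$. Then (1.2b) becomes

$$\mu^{k+1}=\mu^k-\frac1s(Ax^{k+1}-b),\tag{3.1}$$

and (1.3) equals, up to an additive constant,

$$\theta(x)-(\mu^k)^T(Ax-b)+\frac1{2s}\|Ax-b\|^2-\frac t{2s}\|A(x-x^k)\|^2.\tag{3.2}$$

The last term has zero gradient at $x^k$. For $N=1$ the method is therefore the linearized ALM (Yang and Yuan 2013) in the variables $(x,\mu)$, whatever the value of $t$. That method converges for $\rho<4/3$ and can fail for larger $\rho$ (He et al. 2020). The choices $t=-1$ and $t=1$ give the algorithms of He et al. (2013) and Gu et al. (2014).

For $N\ge2$ the last term of (3.2) matters. When $t<0$ it is a positive semidefinite proximal term, so Algorithm 1 is a truncated proximal ALM.

For $t<1$, Algorithm 1 is also a truncated form of the method of Chambolle and Pock (2011), with primal metric $\frac{1-t}sA^TA$ and dual metric $sI$. Liu et al. (2021) study such truncations. Their theorem assumes that the term whose proximal map is evaluated exactly is strongly convex, whereas here that term is linear. For $t<0$, our examples satisfy the semidefiniteness condition of the untruncated method and still cycle.

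### 3.3 The step-size threshold

Let $\rho_N(t)$ be the supremum of those $\bar\rho$ for which Algorithm 1 converges to a saddle point on every problem (1.1), from every starting point, whenever $\rho\le\bar\rho$. Define $\rho_N^{\rm quad}(t)$ in the same way for convex quadratic $\theta$ and $\mathcal X=\mathbb R^n$. We write $T=1+|t|$.

**Theorem 3.1** *Fix $N\ge2$ and either inner scheme. There are $\delta,C>0$ such that, for every real $t$,*

$$\delta\,T^{-4/3}\le\rho_N(t)\le C\,T^{-4/3},\qquad \delta\,T^{-1}\le\rho_N^{\rm quad}(t)\le C\,T^{-1}.$$

The two left inequalities are Theorems 4.3 and 4.4. The two right inequalities are proved in Sect. 6.

*Remark 1* Failure occurs at every $\rho>\rho_N(t)$. Indeed, append to a counterexample a variable $x'$ with the constraint $\sigma'x'=0$, and start $x'$ and its multiplier at zero. This raises $\rho$ to any larger value and does not change the other iterates.

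## 4 Global convergence

Fix a saddle point $(x^*,\lambda^*)$. Replace $x$ by $\sqrt r(x-x^*)$, each multiplier $\lambda$ by $\sqrt s(\lambda-\lambda^*)$, $A$ by $A/\sqrt{rs}$, and $\theta$ by $\theta+\iota_{\mathcal X}-\theta(x^*)-(\lambda^*)^T(A\cdot-b)$. This preserves the algorithm and gives

$$r=s=1,\qquad b=0,\qquad \theta\ge\theta(0)=0,\qquad Q:=A^TA,\qquad \|Q\|=\rho .$$

A superscript $k$ marks the outer iteration when needed. By (3.1) and (3.2), one outer iteration is described by

$$g_j:=A^T(\mu^k-Ax_0)-(1-t)Q(\hat x_j-x_0)-p_j\in\partial\theta(x_j),\qquad \mu^{k+1}=\mu^k-Ax_N.\tag{4.1}$$

We split the subgradient as

$$g_j=y^k+e_j-p_j,\qquad y^k=A^T\mu^{k+1},\qquad e_j=QD-(1-t)Q(\hat x_j-x_0).\tag{4.2}$$

Note that $\|e_j\|\le CT\rho\|p\|$. Define

$$E_k=\theta(x^{k+1})+\|Ax^{k+1}\|^2+\|p^k\|^2,\qquad \Delta_k^2=\min_v\sum_j\|p_j^k-v\|^2\le E_k .$$

The quantity $\Delta_k$ measures how unequal the $N$ inner steps are.

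Write $\sum_jc_j(\hat x_j-x_0)=\sum_jd_jp_j$ and put $\nu=\sum_jd_j/a$. Then

$$\sum_jc_j(\hat x_j-x_0)=\nu D+J,\qquad \|J\|\le C\Delta_k,\tag{4.3}$$

because the coefficients of $J=\sum_j(d_j-\nu c_j)p_j$ sum to zero. Finally, let

$$\nu_t=a-(1-t)\nu,\qquad V_t(x,\mu)=\|x\|^2-\nu_t\|Ax\|^2+a\|\mu\|^2,\qquad V_t^k=V_t(x^k,\mu^k).$$

**Lemma 4.1** *If $T\rho\le\delta$, then $|\nu_t|\rho\le1/2$ and*

$$V_t^{k+1}+\tfrac12E_k\le V_t^k+C|1-t|\sqrt{\rho E_k}\;\Delta_k.\tag{4.4}$$

*Proof* The first claim follows from $|\nu_t|\le CT$. By (2.4) with $v_j=0$,

$$2a\theta(x_N)\le2\sum_j\langle y^k+e_j-p_j,\ \ell_j(p)+c_jx_N\rangle .$$

We evaluate the three contributions. Since $\sum_j\ell_j=0$, the contribution of $y^k$ is

$$2a\langle\mu^{k+1},Ax_N\rangle=a\big(\|\mu^k\|^2-\|\mu^{k+1}\|^2-\|Ax_N\|^2\big).$$

By (2.2) and (2.3), the contribution of the $p_j$ is at most

$$\|D\|^2-\|p\|^2-2\langle D,x_N\rangle=\|x_0\|^2-\|x_N\|^2-\|p\|^2 .$$

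By (4.3), we have $\sum_jc_je_j=\nu_tQD-(1-t)QJ$. Also $2\langle QD,x_N\rangle=\|Ax_N\|^2-\|Ax_0\|^2+\|AD\|^2$. Hence the contribution of the $e_j$ is at most

$$\nu_t\big(\|Ax_N\|^2-\|Ax_0\|^2\big)+CT\rho\|p\|^2+C|1-t|\sqrt\rho\,\|Ax_N\|\Delta_k .$$

Adding these and choosing $\delta$ so that $CT\rho\le1/2$ gives (4.4). □

The trivial bound $\Delta_k^2\le E_k$ would yield convergence only for $\rho\le\delta T^{-2}$. The next lemma shows that $\Delta_k$ is much smaller on average.

**Lemma 4.2** *Let $T\rho\le1$. Let $(x^k,\mu^k)$ be a bounded sequence generated by (4.1), where each outer iteration uses either the scalar $t$ or the scalar $1$. If $S=\sum_{k\ge0}E_k$ is finite, then*

$$\sum_{k\ge0}\Delta_k^2\le C\Big((T^2\rho^2+\rho)S+\sqrt{E_0S}\Big).\tag{4.5}$$

*Proof* *Step 1: extension to the past.* Let $g=g_N^0\in\partial\theta(x^1)$, and let $w=y^0-g$. By (4.2), $\|w\|\le C\sqrt{E_0}$. Now redefine the data for all $k\le0$ by

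$$x^k=x_j^k=x^1,\qquad p_j^k=e_j^k=0,\qquad g_j^k=y^k=g,$$

keeping the original values of $E_0$ and $\Delta_0$. For every $k\in\mathbb Z$ we then have $g_j^k=y^k+e_j^k-p_j^k\in\partial\theta(x_j^k)$ and $\|e_j^k\|\le CT\rho\|p^k\|$. Moreover,

$$y^k-y^{k-1}=\begin{cases}0,&k\le0,\\ w-Qx^2,&k=1,\\ -Qx^{k+1},&k\ge2.\end{cases}\tag{4.6}$$

We write $\|\cdot\|_2$ for the norm of $\ell^2(\mathbb Z)$.

*Step 2: moving reference points.* Define scalars $\alpha_j$ by $\ell_j(v/a,\dots,v/a)=c_j\alpha_jv$. By (2.3), $\sum_jc_j\alpha_j=0$. Fix $\gamma\in(0,1)$ with $(1/\gamma-1)\max_j|\alpha_j|\le1$, and put

$$h_l=\frac{1-\gamma}{1+\gamma}\gamma^{|l|},\qquad L=\frac\gamma{(1-\gamma)^2},\qquad X^k=\sum_{l\in\mathbb Z}h_lx^{k+l},\qquad \Theta^k=\sum_{l\in\mathbb Z}h_l\theta(x^{k+l}).$$

The weights $h_l$ sum to one, and direct substitution gives

$$x^k-X^k=L(2X^k-X^{k-1}-X^{k+1}).\tag{4.7}$$

The same identity holds for $\theta(x^k)$ and $\Theta^k$. With $B^k=X^{k+1}-X^k$ and $P^k=x^{k+1}-X^{k+1}$, we obtain

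$$P^k=L(B^k-B^{k+1}),\qquad D^k=B^k+P^k-P^{k-1}.\tag{4.8}$$

Since $B$ is the convolution of $D$ with $h$, the norms $\|D\|_2,\|B\|_2,\|P\|_2$ are all at most $C\sqrt S$.

Take

$$v_j=X^{k+1}+\alpha_jB^k=\sum_l\big(h_l+\alpha_j(h_l-h_{l+1})\big)x^{k+1+l}.$$

Since $|h_l-h_{l+1}|\le(1/\gamma-1)h_l$, this is a convex combination. Jensen's inequality gives $\theta(v_j)\le\Theta^{k+1}+\alpha_j(\Theta^{k+1}-\Theta^k)$, and hence $\sum_jc_j\theta(v_j)\le a\Theta^{k+1}$.

Put $\tilde p_j^k=p_j^k-B^k/a$. Then

$$\ell_j(p^k)+c_j(x^{k+1}-v_j)=\ell_j(\tilde p^k)+c_jP^k .$$

Applying (2.3) to $\tilde p^k$, for which $\sum_jc_j\tilde p_j^k=D^k-B^k$, gives

$$\sum_j\langle p_j^k,\ell_j(\tilde p^k)\rangle=\sum_j\langle\tilde p_j^k,\ell_j(\tilde p^k)\rangle\ge\tfrac12\|\tilde p^k\|^2-\tfrac12\|D^k-B^k\|^2 .$$

Therefore (2.4) yields

$$\begin{aligned}a\big(\theta(x^{k+1})-\Theta^{k+1}\big)\le{}& a\langle y^k,P^k\rangle+CT\rho\|p^k\|\big(\|\tilde p^k\|+\|P^k\|\big)\\&-\tfrac12\|\tilde p^k\|^2+\tfrac12\|D^k-B^k\|^2-\langle D^k,P^k\rangle .\end{aligned}\tag{4.9}$$

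*Step 3: summation.* Sum (4.9) over $k\in\mathbb Z$. By (4.7) for $\Theta$, the left side telescopes. Its sum is zero because $\theta(x^k)$ has finite limits as $k\to\pm\infty$. By (4.8),

$$\sum_k\langle D^k,P^k\rangle=L\sum_k\langle B^k,B^k-B^{k+1}\rangle+\sum_k\langle P^k-P^{k-1},P^k\rangle=\frac{\|P\|_2^2}{2L}+\frac{\|D-B\|_2^2}2 .$$

The terms in $\|D-B\|_2^2$ cancel, and we are left with

$$\frac{\|\tilde p\|_2^2}2+\frac{\|P\|_2^2}{2L}\le a\sum_k\langle y^k,P^k\rangle+CT\rho\sqrt S\big(\|\tilde p\|_2+\|P\|_2\big).\tag{4.10}$$

*Step 4: the multiplier term.* The sequence $y^k$ is bounded, and $B^k\to0$ at both ends. Summation by parts, (4.6) and $x^{k+1}=X^{k+1}+P^k$ give

$$\frac1L\sum_k\langle y^k,P^k\rangle=\langle w,B^1\rangle-\sum_{k\ge1}\langle QP^k,B^k\rangle-\sum_{k\ge1}\langle QX^{k+1},X^{k+1}-X^k\rangle .$$

The first two terms are at most $C\sqrt{E_0S}$ and $C\rho S$. The third is at most

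$$\tfrac12\|AX^1\|^2=\tfrac12\|A(x^1-P^0)\|^2\le E_0+C\rho S .$$

Since $E_0\le S$, inequality (4.10) and Young's inequality bound $\|\tilde p\|_2^2$ by the right side of (4.5). Finally, $\Delta_k\le\|\tilde p^k\|$ for $k\ge1$, and $\Delta_0^2\le E_0$. □

**Theorem 4.3** *If $T^4\rho^3\le\delta$, then Algorithm 1 converges to a saddle point, and*

$$\sum_{k\ge0}E_k\le C\big(V_t^0+T^4\rho^2E_0\big).\tag{4.11}$$

*Proof* Since $(T\rho)^3\le T^4\rho^3$, we may assume that Lemma 4.1 applies to both scalars $t$ and $1$. Fix $K\ge1$. Keep the first $K$ outer iterations, and continue (4.1) from $(x^K,\mu^K)$ with the scalar $1$.

For the scalar $1$, the last term of (4.4) vanishes. So the modified sequence is bounded, and it satisfies

$$\sum_{k\ge K}E_k\le2V_1^K\le6V_t^K .$$

Let $S<\infty$ be the sum of all its $E_k$. Summing (4.4) over $k<K$, and then using the Cauchy–Schwarz and Young inequalities and Lemma 4.2, we get

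$$\begin{aligned}S&\le6V_t^0+CT\sqrt{\rho S}\Big(\sum_k\Delta_k^2\Big)^{1/2}\\&\le6V_t^0+\tfrac14S+C\big(T^4\rho^3+T^2\rho^2\big)S+CT^2\rho\sqrt{E_0S}.\end{aligned}$$

For small $\delta$, the third term is at most $S/4$. The last term is at most $S/4+CT^4\rho^2E_0$. Thus $S\le C(V_t^0+T^4\rho^2E_0)$. This bound does not depend on $K$, so (4.11) holds for the unmodified sequence.

The last term of (4.4) is now summable, and hence $V_t^k$ converges. This holds for each saddle point used in the normalization, and $V_t$ is a squared norm that does not depend on that point. Furthermore, $E_k\to0$ implies

$$Ax^{k+1}\to0,\qquad g_N^k-A^T\mu^{k+1}=e_N^k-p_N^k\to0 .$$

Since $\partial\theta$ has a closed graph, every cluster point satisfies (2.1). Opial's lemma gives the convergence of $(x^k,\mu^k)$, and $\lambda^k-\mu^k=-tAx^k\to0$. □

Quadratic objectives allow larger steps, because their inner loop amounts to a single step in a fixed metric. Define polynomials by $\varphi_0=0$ and $\varphi_j(z)=z\hat\varphi_j(z)+1$, and put $\varphi=\varphi_N$. This polynomial has degree $N-1$, with $\varphi(0)=1$ and $\varphi(1)=a$.

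Let $\theta(x)=\frac12x^THx$ with $H\succeq0$, and put $W=(1-t)Q$. Then (4.1) reads

$$(I+H)(x_j-x_0)=(I-W)(\hat x_j-x_0)+A^T(\mu^k-Ax_0)-Hx_0 .$$

With $R=(I+H)^{-1/2}$ and $Z=R(I-W)R$, it follows that

$$D=\Phi\big(A^T(\mu^k-Ax^k)-Hx^k\big),\qquad \Phi=R\,\varphi(Z)R.\tag{4.12}$$

**Theorem 4.4** *If $\theta$ is a convex quadratic, $\mathcal X=\mathbb R^n$ and $T\rho\le\delta$, then Algorithm 1 converges to a saddle point.*

*Proof* First take $n=1$, $A=0$ and $H=1/z-1$ with $0<z<1$. By (4.12), $x^1=(1-(1-z)\varphi(z))x^0$. Lemma 4.1 gives $|x^1|<|x^0|$ when $x^0\neq0$, so $0<(1-z)\varphi(z)<2$. Together with the values of $\varphi$ at $0$ and $1$, this gives an $\epsilon>0$ such that

$$\varphi(z)>0,\qquad \frac1{\varphi(z)}-\frac{1-z}2\ge3\epsilon\qquad(0\le z\le1).$$

In general, $0\prec R^2\preceq I$ and $\|Z-R^2\|\le T\rho$, so $\|\varphi(Z)-\varphi(R^2)\|\le CT\rho$. For small $\delta$, the symmetric matrix $\varphi(Z)$ is therefore invertible, and

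$$\varphi(Z)^{-1}-\tfrac12(I-R^2)\succeq2\epsilon I .$$

Multiply on both sides by $R^{-1}$ and assume $\rho\le\epsilon$. Then $M:=\Phi^{-1}-Q\succeq H/2+\epsilon I$.

Equation (4.12) becomes $MD+Hx^k=A^T\mu^{k+1}$. Take its inner product with $2x^{k+1}$ and use $2\langle Hx^k,x^{k+1}\rangle\ge-\frac12\langle HD,D\rangle$. This gives

$$\|x^{k+1}\|_M^2+\|\mu^{k+1}\|^2+\epsilon\|D\|^2+\|Ax^{k+1}\|^2\le\|x^k\|_M^2+\|\mu^k\|^2 .$$

Hence $D\to0$, $Ax^k\to0$ and $Hx^k-A^T\mu^{k+1}\to0$. We conclude by Opial's lemma as before. □

## 5 Worst-case convergence rates

We keep the normalization of Sect. 4. Since $\|g_N^k-A^T\mu^{k+1}\|\le C\|p^k\|$, the bound (4.11) immediately gives a rate for the best iterate.

**Corollary 5.1** *If $T^4\rho^3\le\delta$, then for every $K\ge1$,*

$$\min_{1\le k\le K}\Big\{\|Ax^k\|^2+\operatorname{dist}^2\big(A^T\mu^k,\partial\theta(x^k)\big)\Big\}\le\frac{C\,(V_t^0+T^4\rho^2E_0)}K .$$

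Conversely, step sizes that are safe for all problems are slow even on the simplest one. The next statement uses the bound $\rho_N(t)\le CT^{-4/3}$, which is proved in Sect. 6.

**Corollary 5.2** *Let $N\ge2$, $0<\rho\le\rho_N(t)$ and $k\le\delta T^{4/3}$. On the problem $\min\{0\mid\sqrt\rho\,x=0,\ x\in\mathbb R\}$, some nonzero starting point satisfies $\|(x^k,\mu^k)\|\ge\frac12\|(x^0,\mu^0)\|$.*

*Proof* By (4.12), the iteration is a linear map of $\mathbb R^2$ with determinant $1-\rho\,\varphi(1-(1-t)\rho)$. Since $T\rho\le C$, this determinant is at least $1-C\rho$. For small $\delta$, the $k$th power of the map has determinant at least $1/4$, and hence norm at least $1/2$. □

For $N=1$ and $\rho=1$, by contrast, this map is nilpotent for every $t$, and the problem is solved in two iterations.

## 6 Counterexamples

Throughout this section $N\ge2$, $r=s=1$ and $b=0$.

### 6.1 A quadratic example

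**Proposition 6.1** *For every real $t$, we have $\rho_N^{\rm quad}(t)\le C/T$.*

*Proof* Take $n=m=1$, $\theta(x)=x^2/2$ and $A=\sqrt\rho>0$. The only saddle point is the origin. By (4.12), the iteration is linear with determinant

$$1-\frac{1+\rho}2\,\varphi\Big(\frac{1-(1-t)\rho}2\Big).$$

Convergence from every starting point requires this number to lie in $(-1,1)$. Since $\varphi$ is a nonconstant polynomial, this fails once $|1-t|\rho\ge C$. Since $\varphi(1/2)>0$, it also fails at one fixed large $\rho$ for all $t$ near $1$. The two bounds together prove the claim. □

### 6.2 A periodic orbit

**Theorem 6.2** *There are $t_0,C>0$, depending only on $N$ and the inner scheme, with the following property. For every $|t|\ge t_0$ there is a problem (1.1) with $n=4$, $m=2$ and*

$$\rho\le C|t|^{-4/3}$$

*on which Algorithm 1 has a periodic orbit with $\|Ax^k-b\|$ constant and positive. One can take $\theta$ to be a quartic polynomial that is convex on a compact convex set $\mathcal X$. One can also take $\theta$ convex and piecewise linear, with $\mathcal X=\mathbb R^4$.*

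*Proof* Identify $\mathbb R^2$ with $\mathbb C$, with inner product $\langle z,z'\rangle=\operatorname{Re}(\bar zz')$, and write $x=(\xi,\eta)\in\mathbb C^2$. Let $\Lambda$ be the real-linear map of $\mathbb C$ with matrix $\begin{pmatrix}2&1\\1&1\end{pmatrix}$. It satisfies $\frac13I\preceq\Lambda\preceq3I$ and $\Lambda^{-1}i=-1+2i$. For positive parameters $\varepsilon,\omega,\kappa,\sigma$ to be chosen, put

$$\theta(x)=\frac{\omega\kappa}2|\xi|^2+\frac1{2\varepsilon}\big\langle\eta\bar\xi,\Lambda(\eta\bar\xi)\big\rangle,\qquad \mathcal X=\{|\xi|\le2,\ |\eta|\le2\varepsilon\omega\},\qquad Ax=\sigma(\xi+\eta).$$

Then $\rho=2\sigma^2$. Since $\theta\ge0=\theta(0)$, the origin is a saddle point.

The data are invariant under $x\mapsto e^{i\omega}x$. It therefore suffices to find one outer iteration with $(x^1,\mu^1)=e^{i\omega}(x^0,\mu^0)$, for a value of $\omega$ such that $2\pi/\omega$ is an integer.

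*Step 1: convexity.* Consider the second derivative of $\frac12\langle\eta\bar\xi,\Lambda(\eta\bar\xi)\rangle$ in a direction $(\xi',\eta')$. With $U=|\eta'||\xi|$ and $Y=|\eta||\xi'|$, it equals

$$\big\langle\eta'\bar\xi+\eta\bar\xi',\Lambda(\eta'\bar\xi+\eta\bar\xi')\big\rangle+2\big\langle\Lambda(\eta\bar\xi),\eta'\bar\xi'\big\rangle\ \ge\ \tfrac13(U-Y)^2-6UY\ \ge\ -33Y^2 .$$

Thus $\theta$ is convex on $\mathcal X$ provided that

$$\kappa\ge132\,\varepsilon\omega.\tag{6.1}$$

*Step 2: the equations of the orbit.* We look for inner iterates of the form

$$\xi_j=1+\omega u_j,\qquad \eta_j=\varepsilon\omega v_j,\qquad u_0=0,$$

and we write $\sigma^2=\gamma\omega^2$ and $q=(1-t)\sigma^2$. Choose $\mu^0=-Ax^0/(1-e^{-i\omega})$. Then $x^1=e^{i\omega}x^0$ implies $\mu^1=e^{i\omega}\mu^0$. Moreover, $A^T(\mu^0-Ax^0)=\omega\Gamma\,(1,1)$, where

$$\Gamma=\gamma\,\chi(\omega)(1+\varepsilon\omega v_0),\qquad \chi(\omega)=-\omega-\frac\omega{1-e^{-i\omega}} .$$

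The function $\chi$ is smooth at zero, with $\chi(0)=i$.

At interior points of $\mathcal X$, condition (4.1) divided by $\omega$ becomes, for $j=1,\dots,N$,

$$u_j-\hat u_j+\kappa\xi_j+\varepsilon\omega\,\overline{\Lambda(v_j\bar\xi_j)}\,v_j+q\big[\hat u_j+\varepsilon(\hat v_j-v_0)\big]=\Gamma,\tag{6.2a}$$

$$\varepsilon(v_j-\hat v_j)+\Lambda(v_j\bar\xi_j)\,\xi_j+q\big[\hat u_j+\varepsilon(\hat v_j-v_0)\big]=\Gamma.\tag{6.2b}$$

The condition $x^1=e^{i\omega}x^0$ becomes

$$u_N=(e^{i\omega}-1)/\omega,\qquad v_N=e^{i\omega}v_0.\tag{6.2c}$$

We regard (6.2) as $4N+4$ real equations for the $4N+4$ real unknowns in $u_1,\dots,u_N,v_0,\dots,v_N\in\mathbb C$ and $\kappa,\gamma\in\mathbb R$. The equations are smooth in the parameters $(\varepsilon,q,\omega)$ near zero, and for the moment we treat $q$ as free.

At $(\varepsilon,q,\omega)=0$ the system is affine:

$$u_j-\hat u_j=i\gamma-\kappa,\qquad \Lambda v_j=i\gamma,\qquad u_N=i,\qquad v_N=v_0 .$$

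Define $a_0=0$ and $a_j=\hat a_j+1$. This sequence is increasing, and $a_N=a$ by (2.2). The affine system has the unique solution

$$\kappa=0,\qquad \gamma=1/a,\qquad u_j=ia_j/a,\qquad v_j=(-1+2i)/a .$$

Its Jacobian is therefore invertible. By the implicit function theorem, (6.2) has a smooth solution for all $(\varepsilon,q,\omega)$ near zero.

*Step 3: the sign of $\kappa$.* Set $\omega=0$ and $f_j=v_j-v_0$, so that $f_0=f_N=0$. Below, $o(1)$ refers to the limit $(\varepsilon,q)\to0$. Subtracting (6.2b) for $j=N$ from (6.2b) for general $j$ gives

$$\Lambda f_j=q(\hat u_N-\hat u_j)+O\big(\varepsilon\max_l|f_l|\big).$$

Hence $\max_l|f_l|=O(|q|)$, and

$$f_j=q\big[(1-a_j/a)\Lambda^{-1}i+o(1)\big]\qquad(1\le j\le N).$$

We have $\hat f_1=0$. For $j\ge2$, the value $\hat f_j$ does not involve $f_0$, because $\beta_2=0$. Since $\operatorname{Re}\Lambda^{-1}i=-1$, we obtain

$$\operatorname{Re}\hat f_j=-q\big[1-\hat a_j/a+o(1)\big]\qquad(2\le j\le N).\tag{6.3}$$

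As $\Gamma=i\gamma$ is imaginary, the real part of (6.2a) is

$$\operatorname{Re}u_j-(1-q)\operatorname{Re}\hat u_j=-\big(\kappa+\varepsilon q\operatorname{Re}\hat f_j\big).$$

Solve this recursion from $u_0=0$ and use $\operatorname{Re}u_N=0$. The result is

$$\sum_jc_j(q)\big(\kappa+\varepsilon q\operatorname{Re}\hat f_j\big)=0,$$

where the $c_j(q)$ are polynomials with $c_j(0)=c_j$. By (6.3),

$$\kappa=\varepsilon q^2\big(\kappa_0+o(1)\big),\qquad \kappa_0=\frac1a\sum_{j=2}^Nc_j\Big(1-\frac{\hat a_j}a\Big).\tag{6.4}$$

Since $N\ge2$ and $\hat a_j=a_j-1<a$, the number $\kappa_0$ is positive.

*Step 4: the choice of parameters.* Fix a small $\varepsilon>0$. By (6.4) and smoothness, there are $q_0,\omega_0,\kappa_1,C_1>0$ such that, for $|q|\le q_0$ and $0\le\omega\le\omega_0$,

$$\kappa\ge\kappa_1q^2-C_1\omega,\qquad \frac1{2a}\le\gamma\le\frac2a,\qquad |v_j|<2,\qquad |\xi_j|<2,\qquad \xi_0+\eta_0\ne0 .$$

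Here we used $\sqrt5/a<2$. In particular, for $\omega>0$ all inner iterates are interior to $\mathcal X$. Condition (6.1) holds whenever $q^2\ge C_2\omega$, where $C_2=(C_1+132\varepsilon)/\kappa_1$.

Let $C_3=(4a^2C_2)^{1/3}$. For large $|t|$ we can choose $\omega\le\omega_0$ such that $2\pi/\omega$ is an integer and

$$C_3|1-t|^{-2/3}\le\omega\le2C_3|1-t|^{-2/3}.$$

Then $|1-t|\omega^2=O(|t|^{-1/3})$. For large $|t|$, the continuous map $q\mapsto(1-t)\omega^2\gamma(\varepsilon,q,\omega)$ thus sends $[-q_0,q_0]$ into itself, and it has a fixed point. At that point $q=(1-t)\sigma^2$, as required, and

$$q^2\ge\frac{(1-t)^2\omega^4}{4a^2}\ge\frac{C_3^3}{4a^2}\,\omega=C_2\omega .$$

So $\theta$ is convex on $\mathcal X$, and the solution of (6.2) is an outer iteration of Algorithm 1. Consequently $(x^k,\mu^k)=e^{ik\omega}(x^0,\mu^0)$ for all $k$, with $Ax^0\neq0$. Finally, $\rho=2\gamma\omega^2\le C|t|^{-4/3}$.

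*Step 5: a piecewise linear objective.* The orbit has finitely many inner iterates $x_j^k$. Put

$$\tilde\theta(x)=\max\Big\{0,\ \max_{j,k}\big[\theta(x_j^k)+\langle\nabla\theta(x_j^k),x-x_j^k\rangle\big]\Big\}.$$

On $\mathcal X$ we have $0\le\tilde\theta\le\theta$, with $\tilde\theta=\theta$ at the origin and at each $x_j^k$. Hence $\nabla\theta(x_j^k)\in\partial\tilde\theta(x_j^k)$, and the origin minimizes $\tilde\theta$ over $\mathbb R^4$. The problem with objective $\tilde\theta$ and $\mathcal X=\mathbb R^4$ therefore has the origin as a saddle point and has the same orbit. □

Theorem 6.2 gives $\rho_N(t)\le CT^{-4/3}$ for $|t|\ge t_0$. For $|t|<t_0$, this bound follows from $\rho_N(t)\le\rho_N^{\rm quad}(t)$ and Proposition 6.1. The proof of Theorem 3.1 is complete.

*Remark 2* In these examples, the inner step $1/r$ is only an $O(|t|^{-1/3})$ fraction of the reciprocal Lipschitz constant in (1.3). For $t<0$, every subproblem (1.3) is convex as well. For $N=1$, the sum in (6.4) is empty, which agrees with the convergence theorem of Ma and Ni.

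## 7 Conclusions

The scalar in the customized PPA is free only because a single primal step is taken. With any fixed number $N\ge2$ of ISTA or FISTA steps on (1.3), the safe step size is of order $(1+|t|)^{-4/3}$, although quadratic problems suggest $(1+|t|)^{-1}$. The loss can be avoided by passing to the multiplier $\mu$ and deleting the last term of (3.2) before repeating the primal step. This leaves the one-step method unchanged and gives the threshold $\rho_N(0)>0$ for every $t$.

Our constants are not explicit, and we have not determined their dependence on $N$. The rate in Corollary 5.1 concerns the best iterate, and we do not know whether it holds for the last iterate in the whole convergent range.
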